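# Closed-loop Stability of Real-time Iterations with Block-wise quasi-Newton Jacobian Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-wise two-sided rank-one (TR1) updates remove all Jacobian evaluations from the real-time iteration (RTI) for nonlinear model predictive control. Hespanhol and Quirynen left open whether the resulting closed loop is stable. We show that in general it is not, however short the sampling time $h$. We then prove that three safeguards, which need no additional function or derivative evaluations, make it semiglobally exponentially stable and input-to-state stable. The initial matrices are arbitrary, the active set may change, and no excitation is assumed. The approximations need not approach the Jacobians, and the iterations need not contract. On bounded time intervals, the closed loop nevertheless stays within $O(h^{3/2})$ of the exact-Jacobian closed loop, and within $O(h^2)$ when the TR1 updates are accepted. An extension to quasi-Newton Hessians attains the same distances from fully converged predictive control.

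**AMS classification:** 49M37; 90C53; 93B45; 93D25

## 1. Introduction

Nonlinear model predictive control (NMPC) computes a feedback law by solving an optimization problem at every sampling instant. On embedded hardware there is often time for only one iteration of the optimizer. Plant and optimizer then form a single dynamical system, whose stability requires its own proof.

Consider a plant with disturbance $d$, sampled at $t_k=kh$ with measurement error $v^k$:

$$\dot x=f(x,u)+d(t),\qquad \hat x^k=x(t_k)+v^k. \tag{1}$$

Multiple shooting on a fixed grid gives the parametric nonlinear program (NLP)

$$\min_w\ \sum_{i=0}^N l_i(w_i)\quad\text{s.t.}\quad x_0=\hat x,\quad F_i(w_i)=x_{i+1},\quad P_iw_i\le p_i, \tag{2}$$

where $w_i=(x_i,u_i)$ and $w_N=x_N$. The RTI scheme [6] performs one step of sequential quadratic programming (SQP) per sample and applies the resulting $u_0$.

Stability proofs for this scheme rest on contraction of the optimizer [6, 11, 18]. Zanelli, Tran-Dinh and Diehl [18] prove asymptotic stability under fast sampling, with active-set changes, for any optimizer that contracts at every step. Tran-Dinh, Savorgnan and Diehl [17] allow inexact Jacobians, provided that their error is small at every step. Cunis and Kolmanovsky [5] allow quasi-Newton Hessians, assuming that the matrix update is itself input-to-state stable around the exact Hessian.

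Hespanhol and Quirynen [9] maintain each Jacobian block by the TR1 formula of Griewank and Walther [8]. Extending [7], they analyze a fixed NLP, assuming convergent iterates and uniformly linearly independent steps. In their vehicle simulation, the closed loop cannot be told apart from the exact-Jacobian one, and they name closed-loop stability as an open topic.

None of the results above settles this question. Along a closed-loop trajectory the Jacobians change by an amount of order one, and a secant method observes only the directions in which its iterates move. Contraction can therefore be lost for every $h$. Secant updates have long been used in continuation [1], but a continuation method can reject or repeat a step, whereas a controller cannot.

### 1.1. Contributions and outline

We add three safeguards to the method of [9]. A skipped update is replaced by a least-change update, an excessive step is shortened, and an excessive matrix is reset. Under hypotheses on the exact-Jacobian scheme only, we prove:

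- a tracking bound of the same form as for a contractive method, for all time (Theorem 3.5);
- semiglobal exponential input-to-state stability (Theorem 4.2);
- higher-order agreement with the exact-Jacobian closed loop (Theorem 4.3), or with converged NMPC if the Hessians are also updated (Theorem 4.5).

For nominal problems with control bounds, the last two safeguards are unnecessary (Corollary 4.4). This covers the original method when its updates are accepted.

The proofs replace contraction by a bound on the secant residuals accumulated over any time window. Such "small in the mean" arguments come from adaptive control [12, 13]. For least-change updates the bound is a form of bounded deterioration [3]. TR1 updates can increase the error norm, and we use a weighted sum of singular values instead. A related local result is that of Khalfan, Byrd and Schnabel [10], who show without linear independence that symmetric rank-one (SR1) residuals are small at most iterations.

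Section 2 states the algorithm. Sections 3 and 4 contain the tracking and closed-loop results. Section 5 shows that the matrix error does not vanish under fast sampling and gives two counterexamples for the original method. Section 6 concludes.

## 2. Block-wise TR1 based Real-time Iterations

Unmarked norms are Euclidean or spectral, and all problem functions are smooth.

### 2.1. SQP step with inexact Jacobians

Write (2) as

$$\min_w\ l(w)\quad\text{s.t.}\quad F(w)-Ew+E_0\hat x=0,\qquad Pw\le p,$$

where $F$ stacks the blocks $F_i(w_i)$, with zero rows for the linear equations. Outside Corollary 4.4 and Section 5, only this form is used, so direct collocation is covered as well.

Let $z=(w,\lambda,\mu)$. Denote by $\mathcal N$ the normal cone of $\{z:\mu\ge0\}$ and by $\Pi$ the projection onto that set. Define

$$\mathcal F(z,\hat x)=\begin{bmatrix}\nabla l(w)+(F'(w)-E)^\top\lambda+P^\top\mu\\ Ew-F(w)-E_0\hat x\\ p-Pw\end{bmatrix},\qquad M(H,A)=\begin{bmatrix}H&(A-E)^\top&P^\top\\ E-A&0&0\\ -P&0&0\end{bmatrix}.$$

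The Karush–Kuhn–Tucker (KKT) conditions are $0\in\mathcal F(z,\hat x)+\mathcal N(z)$. Their residual is

$$r(z,\hat x)=\|z-\Pi(z-\mathcal F(z,\hat x))\|,\qquad r_k=r(z^k,\hat x^k).$$

Evaluating $\mathcal F$ requires adjoint derivatives but no Jacobian.

Let $H^k=H(w^k)\succeq0$ be a smooth Hessian approximation, such as Gauss–Newton. Let $A^k$ consist of blocks $A_i^k$ that stand in for $J_i^k=F_i'(w_i^k)$. The direction $\Delta$ solves

$$0\in\mathcal F(z^k,\hat x^k)+\big(M(H^k,A^k)+\omega_kI\big)\Delta+\mathcal N(z^k+\Delta). \tag{3}$$

For $\omega_k=0$, this is the quadratic program (QP) of [9]. If that QP has no solution, we take any $\omega_k\in(0,r_k]$, which makes (3) strongly monotone and hence solvable. If $r_k=0$, we keep $z^k$. Otherwise, for a fixed $\Lambda>0$,

$$z^{k+1}=z^k+\min\{1,\Lambda r_k/\|\Delta\|\}\,\Delta. \tag{4}$$

As in [18], the iterate is not shifted between samples.

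### 2.2. Block-wise TR1 updates without skipping

For block $i$, put

$$s=w_i^{k+1}-w_i^k,\qquad \rho=F_i(w_i^{k+1})-F_i(w_i^k)-A_i^ks,$$
$$\sigma=\lambda_i^{k+1}-\lambda_i^k,\qquad \tau=(J_i^{k+1}-A_i^k)^\top\sigma .$$

The *secant residual* is $\theta_i^k=\max\{\|\rho\|/\|s\|,\|\tau\|/\|\sigma\|\}$, with $0/0=0$. If it vanishes, the block is left unchanged.

Fix $c_1\in(0,1)$. Suppose that $\rho,\tau\ne0$ and that both tests of [9] hold:

$$|\tau^\top s|\ge c_1\|\sigma\|\|\rho\|,\qquad |\sigma^\top\rho|\ge c_1\|s\|\|\tau\|. \tag{5}$$

Then we apply either the forward or the adjoint TR1 update,

$$A_i^{k+1}=A_i^k+\frac{\rho\tau^\top}{\tau^\top s}\qquad\text{or}\qquad A_i^{k+1}=A_i^k+\frac{\rho\tau^\top}{\sigma^\top\rho}. \tag{6}$$

In all other cases we *fall back* on the Broyden or the adjoint Broyden update [16]:

$$A_i^{k+1}=A_i^k+\begin{cases}\rho s^\top/\|s\|^2&\text{if }\theta_i^k=\|\rho\|/\|s\|,\\ \sigma\tau^\top/\|\sigma\|^2&\text{otherwise.}\end{cases} \tag{7}$$

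All these corrections have rank one and use only vectors already computed in [9].

> **Algorithm 1.** One safeguarded block-TR1 real-time iteration.
>
> **Input:** $z^k$, $A^k$, $\hat x^k$; parameters $c_1,\Lambda,R$.
>
> 1. Compute $z^{k+1}$ from (3) and (4).
> 2. Apply its $u_0$-component, denoted $u^k$, on $[t_k,t_{k+1})$.
> 3. For each block in parallel, update $A_i$ by (6) or (7).
> 4. If $\|A_i^{k+1}\|_F>R$, reset $A_i^{k+1}$ to $A_i^0$.
>
> **Output:** $z^{k+1}$, $A^{k+1}$.

## 3. Tracking Results for Block-wise TR1 Updates

### 3.1. Regularity of the exact-Jacobian scheme

**Assumption 3.1.** There are a compact set $X$ and constants $L\ge1$, $\delta\in(0,1]$ and $\kappa\in[0,1)$ such that the following hold for $x,x'\in X$.

- **(A1)** Each $F_i'$ is bounded by $L$ and $L$-Lipschitz, and $\|A_i^0\|\le L$.
- **(A2)** There is an $L$-Lipschitz family of KKT points $z^*(x)$. On the closed ball $\mathcal B(x)$ of radius $\delta$ around $z^*(x)$,
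$$L^{-1}\|z-z^*(x)\|\le r(z,x)\le L\|z-z^*(x)\|.$$
- **(A3)** For $z\in\mathcal B(x)$ and $\|\xi\|\le\delta$, the inclusion
$$\xi\in\mathcal F(z,x)+M(H(w),F'(w))(z_+-z)+\mathcal N(z_+) \tag{8}$$
has exactly one solution $z_+=T(z,x,\xi)$, which is $L$-Lipschitz in $x$ and in $\xi$. We write $T(z,x)=T(z,x,0)$.
- **(A4)** There are norms with $\|\cdot\|\le\|\cdot\|_x\le L\|\cdot\|$ and $\|\cdot\|_{x'}\le(1+L\|x'-x\|)\|\cdot\|_x$ such that $T(\cdot,x)$ is $\kappa$-Lipschitz on $\mathcal B(x)$ in $\|\cdot\|_x$.

Condition (A1) is no restriction. The iterates will stay in a bounded set, outside which $F_i$ can be modified, and $L$ can be enlarged to accommodate any $A^0$.

Conditions (A2) and (A3) express strong regularity. By Robinson [14, Theorems 2.1 and 4.1], linear independence of the active constraints and the strong second-order sufficient condition make a KKT point locally unique and Lipschitz under perturbations. It suffices that these hold along a continuous branch $z^*$, for both the exact Hessian and $H$.

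Condition (A4) says that the *exact-Jacobian* iteration contracts. Under strict complementarity it follows from the usual spectral radius condition, with norms obtained from the discrete Lyapunov equation. It also holds across active-set changes when $H$ is close enough to the exact Hessian.

### 3.2. Accumulated secant residuals

Put $K=c_1^{-2}$, $B=(1+K)^2$ and $b=B^2+1$. For a matrix $Z$ with singular values $\varsigma_1\ge\dots\ge\varsigma_n$, define

$$\Phi(Z)=\sum_{j=1}^n b^j\varsigma_j(Z).$$

The small singular values carry the large weights, so $\Phi$ is in general not a norm. With $C_\Phi=\sum_jb^j$ for the largest block, Weyl's inequality gives

$$\|Z\|_F\le\Phi(Z),\qquad |\Phi(Z)-\Phi(Z')|\le C_\Phi\|Z-Z'\|. \tag{9}$$

For affine $F_i$, the TR1 update acts on the error as a Wedderburn rank reduction [4]. The next lemma shows that this reduction decreases $\Phi$.

**Lemma 3.2.** *Let $s,\sigma$ be unit vectors and $Z\neq0$.*

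*(a) If $\pi=\sigma^\top Zs\ne0$ and $\|Zs\|,\|Z^\top\sigma\|\le K|\pi|$, then*

$$\Phi(Z-Zs\sigma^\top Z/\pi)\le\Phi(Z)-K|\pi|.$$

*(b) $\Phi(Z(I-ss^\top))\le\Phi(Z)-\|Zs\|^2/(2\|Z\|)$.*

*Proof.* (a) Let $Z_+=Z-Zs\sigma^\top Z/\pi$ and $Y=Z_++\pi\sigma s^\top$. Multiplying out gives

$$Y=\big(I-(Zs/\pi-\sigma)\sigma^\top\big)\,Z\,\big(I-s(Z^\top\sigma/\pi-s)^\top\big).$$

The vector $Zs/\pi-\sigma$ is the component of $Zs/\pi$ orthogonal to $\sigma$. The left factor therefore has norm at most $1+K$, and the same holds for the right factor. Hence $\varsigma_j(Y)\le B\varsigma_j(Z)$ for all $j$.

Since $Z_+s=0$ and $\sigma^\top Z_+=0$, the singular values of $Y$ are those of $Z_+$ with one zero replaced by $|\pi|$. Let $j_0$ be the position of $|\pi|$ in that list, and put $\varsigma_{n+1}=0$. Then

$$\varsigma_{j_0}(Z)\ge|\pi|/B,\qquad \varsigma_j(Z_+)=\varsigma_{j+1}(Y)\le b\,\varsigma_{j+1}(Z)\quad(j\ge j_0).$$

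For $j<j_0$ we use $\varsigma_j(Z_+)\le\varsigma_j(Z)+B|\pi|$, which follows from $\|Z_+-Z\|\le K^2|\pi|$. Summing with weights $b^j$ yields

$$\Phi(Z_+)-\Phi(Z)\le B|\pi|\sum_{j=1}^{j_0-1}b^j-\frac{b^{j_0}}{B}|\pi|\le-B|\pi|,$$

because $b^{j_0}\ge B^2\sum_{j=0}^{j_0-1}b^j$. Finally, $B\ge K$.

(b) No singular value increases, and the sum of their squares drops by $\|Zs\|^2$. Their sum therefore drops by at least $\|Zs\|^2/(2\|Z\|)$, and all weights exceed one. ∎

From now on we fix

$$R\ge3C_\Phi L,\qquad \Lambda\ge4L^2.$$

The letter $C$ denotes constants that may depend on the problem and on $c_1,R,\Lambda$, but not on $k$, $h$ or the particular run. Put $\Theta_k=\sum_i\theta_i^k$ and $Z_i^k=J_i^k-A_i^k$.

**Lemma 3.3.** *There is a constant $C_1$, independent of $R$ and $\Lambda$, such that both before and after a possible reset*

$$\Phi(Z_i^{k+1})\le\Phi(Z_i^k)-g_i^k+C_1\|z^{k+1}-z^k\|. \tag{10}$$

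*Here $g_i^k=(\theta_i^k)^2/(2R+2L)$ for a fallback, and $g_i^k=\theta_i^k$ otherwise.*

*Consider any window of consecutive iterations. Let $S=\sum\|z^{k+1}-z^k\|$ be its path length and $m$ the number of its iterations with a fallback. Then*

$$\sum\Theta_k^2\le C(1+S),\qquad \sum\Theta_k\le C(1+S)\sqrt{1+m}. \tag{11}$$

*Proof.* We drop the block index and put $\ell=\|s\|$. We have $\tau=\bar Z^\top\sigma$ and $\rho=\tilde Zs$, where

$$\bar Z=J^{k+1}-A^k,\qquad \tilde Z=\int_0^1F'(w^k+ts)\,dt-A^k.$$

The matrices $Z^k,\bar Z,\tilde Z$ are within $L\ell$ of each other and have norm at most $R+L$. In particular $\theta^k\le R+L$, and (10) holds if $\theta^k=0$.

The tests and updates are invariant under scaling of $(s,\rho)$ and of $(\sigma,\tau)$. We normalize $s$ and $\sigma$ whenever they are nonzero.

*Step 1: TR1 updates.* Let $\pi_F=\tau^\top s$, $\pi_A=\sigma^\top\rho$ and $\eta=\rho-\bar Zs$. Then $\|\eta\|\le L\ell$ and $\pi_A-\pi_F=\sigma^\top\eta$. By (5),

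$$c_1\|\rho\|\le|\pi_F|\le\|\tau\|,\qquad c_1\|\tau\|\le|\pi_A|\le\|\rho\|,$$

so $\theta^k\le K\min\{|\pi_F|,|\pi_A|\}$. With $\beta=\pi_A/\pi_F$, define

$$Z'=\bar Z+\eta s^\top+(\beta-1)\sigma\tau^\top(I-ss^\top).$$

This matrix satisfies

$$Z's=\rho,\qquad Z'^\top\sigma=\beta\tau,\qquad \|Z'-\bar Z\|\le(1+K)L\ell.$$

Lemma 3.2(a) applies with $\pi=\pi_A$ and gives $\Phi(Z'-\rho\tau^\top/\pi_F)\le\Phi(Z')-\theta^k$. The forward update produces $Z^{k+1}=\bar Z-\rho\tau^\top/\pi_F$, so (10) follows from (9). The adjoint update differs from the forward one by a matrix of norm

$$\|\rho\|\|\tau\|\,|\sigma^\top\eta|/|\pi_F\pi_A|\le KL\ell,$$

so it also satisfies (10).

*Step 2: fallbacks.* In the first case of (7), $Z^{k+1}$ is within $L\ell$ of $\tilde Z(I-ss^\top)$. In the second, $Z^{k+1}=(I-\sigma\sigma^\top)\bar Z$. Apply Lemma 3.2(b) to $\tilde Z$ or to $\bar Z^\top$.

*Step 3: resets.* If $\|A\|_F>R$ and $\|J\|\le L$, then

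$$\Phi(J-A)>R-C_\Phi L\ge2C_\Phi L\ge\Phi(J-A^0).$$

Thus a reset decreases $\Phi$.

*Step 4: summation.* At the start of any window, $\Phi\le C_\Phi(R+L)$. Hence (10) gives $\sum_kg_i^k\le C(1+S)$. Since $(\theta_i^k)^2\le2(R+L)g_i^k$ in every case, the first bound in (11) follows. For the second, apply the Cauchy–Schwarz inequality to the $m$ iterations with a fallback. ∎

### 3.3. Tracking without contraction

Define

$$e_k=\|z^k-z^*(\hat x^k)\|_{\hat x^k},\qquad \nu_k=\|\hat x^{k+1}-\hat x^k\|.$$

A wrong Jacobian may produce a QP solution far outside the region where strong regularity applies. The next lemma shows that a poor step is always accompanied by a large secant residual.

**Lemma 3.4.** *If $\hat x^k\in X$ and $e_k\le\delta$, then*

$$\|z^{k+1}-z^k\|\le\Lambda Le_k,\qquad \|z^{k+1}-T(z^k,\hat x^k)\|\le C(\Theta_k+e_k)e_k. \tag{12}$$

*Proof.* The first bound follows from (4) and (A2). For the second, assume $r_k>0$, drop the index $k$, and write $T=T(z,\hat x)$. Since $z^*(\hat x)$ is a fixed point of $T(\cdot,\hat x)$, we have $\|T-z\|\le2e$.

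The point $z_+=z+\Delta$ solves (8) with

$$\xi=\big(M(H,J)-M(H,A)-\omega I\big)\Delta.$$

The difference of the two matrices $M$ is skew-symmetric, so $\xi^\top\Delta\le0$. The step taken is a positive multiple of $\Delta$. Hence

$$\|Z_i\Delta w_i\|\le(\theta_i+\Lambda L^2e)\|\Delta w_i\|,\qquad \|Z_i^\top\Delta\lambda_i\|\le(\theta_i+\Lambda L^2e)\|\Delta\lambda_i\|.$$

Together with $\omega\le Le$, this gives $\|\xi\|\le C(\Theta+e)\|\Delta\|$.

We claim that $\|z_+-T\|\le(2L+2)\|\xi\|$, however large $\xi$ is. For $\|\xi\|\le\delta$, this follows from (A3). Otherwise, assuming $z_+\ne T$, let

$$\xi'=\delta\,\frac{z_+-T}{\|z_+-T\|},\qquad z'=T(z,\hat x,\xi'),$$

so that $\|z'-T\|\le L\delta$. The right-hand side of (8) is monotone in $z_+$ because $H\succeq0$. Therefore

$$\delta\|z_+-T\|-L\delta^2\le\xi'^\top(z_+-z')\le\xi^\top(z_+-z')\le\xi^\top(z-z')\le(2+L)\delta\|\xi\|.$$

This proves the claim, and so

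$$\|z+\Delta-T\|\le C(\Theta+e)\|\Delta\|. \tag{13}$$

For a full step, $\|\Delta\|\le\Lambda Le$, and (12) follows. For a shortened step, $\|\Delta\|>\Lambda r\ge4e$. The left-hand side of (13) is then at least $\|\Delta\|/2$, so $1\le2C(\Theta+e)$. Multiplying the bound $\|z^{k+1}-T\|\le(\Lambda L+2)e$ by this inequality gives (12). ∎

**Theorem 3.5 (Tracking).** *Under Assumption 3.1, there are $\varepsilon_0>0$, $C_0\ge1$ and $\vartheta\in(0,1)$ with the following property. If $\hat x^0,\dots,\hat x^k\in X$ and $e_0,\nu_0,\dots,\nu_{k-1}\le\varepsilon_0$, then*

$$e_k\le\bar e_k:=C_0\Big(\vartheta^ke_0+\sum_{j<k}\vartheta^{k-1-j}\nu_j\Big)\le\delta. \tag{14}$$

*Proof.* By (A2), (A4) and (12), whenever $e_j\le\delta$,

$$e_{j+1}\le a_je_j+L^2\nu_j,\qquad a_j=(1+L\nu_j)\big(\kappa+C(\Theta_j+e_j)\big). \tag{15}$$

Fix $\kappa<\kappa_1<\kappa_2<\vartheta<1$. If $e_j,\nu_j\le\varepsilon$ for a sufficiently small $\varepsilon\le\delta$, Young's inequality gives

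$$a_j\le\kappa_1+C\Theta_j\le\kappa_2\exp(C'\Theta_j^2).$$

Suppose that $e_j,\nu_j\le\varepsilon$ for all $j<k$. A window of $n$ of these iterations has path length at most $\Lambda L\varepsilon n$. By (11), the product over the window satisfies

$$\prod a_j\le\kappa_2^n\exp\big(C''(1+\Lambda L\varepsilon n)\big)\le \exp(C'')\,\vartheta^n,$$

once $\varepsilon$ is small enough. Here $C''$ does not depend on $\varepsilon$.

Unrolling (15) gives $e_k\le\bar e_k$ with $C_0=L^2\exp(C'')$. Choose $\varepsilon_0$ so that $C_0\varepsilon_0(1+(1-\vartheta)^{-1})\le\varepsilon$. Then $\bar e_k\le\varepsilon$, which closes the induction. ∎

## 4. Closed-loop Results for Block-wise TR1 based NMPC

### 4.1. Semiglobal input-to-state stability

Let $u^*(x)$ be the $u_0$-component of $z^*(x)$. In the spirit of [18], we assume that this ideal feedback has a Lyapunov function.

**Assumption 4.1.** The function $f$ is $L$-Lipschitz, and $f(0,u^*(0))=0$. There are $\alpha,\bar V>0$ and an $L$-Lipschitz function $V$, with $V(0)=0$ and $V(x)\ge\|x\|$, such that $X=\{V\le\bar V\}$ and

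$$\limsup_{t\downarrow0}\frac{V\big(x+tf(x,u^*(x))\big)-V(x)}{t}\le-\alpha V(x)\qquad(x\in X).$$

Typically $V$ is the square root of a Lyapunov function of quadratic growth. Again, only the values of $f$ on a bounded set matter. Put $\bar d=\sup\|d(t)\|$ and $\bar v=\sup\|v^k\|$.

**Theorem 4.2 (Closed-loop stability).** *Let Assumptions 3.1 and 4.1 hold, and let $V^\circ<\bar V$. There are $h_0,\varepsilon_1,C>0$ and $\vartheta_1<1$ with the following property. If*

$$h\le h_0,\qquad V(x(0))\le V^\circ,\qquad e_0,\bar d,\bar v\le\varepsilon_1,$$

*then the plant (1) under Algorithm 1 remains in $X$, and for all $t$ and $k$*

$$V(x(t))\le \mathrm e^{-\alpha t/2}\big(2V(x(0))+Che_0\big)+C(\bar d+\bar v), \tag{16}$$

$$e_k\le C\vartheta_1^ke_0+Ch\,\mathrm e^{-\alpha t_k/2}\big(V(x(0))+e_0\big)+C(h\bar d+\bar v). \tag{17}$$

*Proof.* Write $V_k=V(x(t_k))$ and $\bar n=\bar d+\bar v$. Assume inductively that $V_j\le(V^\circ+\bar V)/2$ for $j\le k$ and that $\nu_j\le\varepsilon_0$ for $j<k$. For small $\varepsilon_1$, the measurements lie in $X$, so (14) holds.

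By (12), $\|u^k-u^*(x(t_k))\|\le C(e_k+\bar v)$. Gronwall's inequality gives, on $[t_k,t_{k+1}]$,

$$\|x(t)-x(t_k)\|\le Ch(V_k+e_k+\bar n).$$

For small $h_0$ and $\varepsilon_1$, it follows that $x(t)\in X$ on this interval and that

$$\nu_k\le Ch(V_k+e_k+\bar n)+2\bar v\le\varepsilon_0.$$

Put $\vartheta_1=(1+\vartheta)/2$. Since $\bar e_{k+1}=\vartheta\bar e_k+C_0\nu_k$, we obtain for small $h$

$$\bar e_{k+1}\le\vartheta_1\bar e_k+C(hV_k+h\bar d+\bar v). \tag{18}$$

On the same interval,

$$\|\dot x-f(x,u^*(x))\|\le C(e_k+\bar n+hV_k). \tag{19}$$

Almost everywhere, $\frac{d}{dt}V\le-\alpha V+L\|\dot x-f(x,u^*(x))\|$. Thus, for some constant $C_2$,

$$V(x(t))\le \mathrm e^{-\alpha(t-t_k)}V_k+C_2h(\bar e_k+\bar n+hV_k). \tag{20}$$

Let $Y_k=V_k+C_3h\bar e_k$, where $C_3=2C_2/(1-\vartheta_1)$. Combining (18) and (20) gives, for small $h$,

$$Y_{k+1}\le(\mathrm e^{-\alpha h}+Ch^2)V_k+\frac{1+\vartheta_1}{2}C_3h\bar e_k+Ch\bar n\le \mathrm e^{-\alpha h/2}Y_k+Ch\bar n.$$

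The same inequality holds at all earlier indices. Hence

$$Y_{k+1}\le \mathrm e^{-\alpha t_{k+1}/2}Y_0+C\bar n.$$

This is at most $(V^\circ+\bar V)/2$ for small $\varepsilon_1$, which closes the induction. Inserting the bound on $Y_k$ into (20) gives (16). Inserting it into (18), with $h$ so small that $\mathrm e^{-\alpha h/2}\ge(1+\vartheta_1)/2$, and summing the geometric series gives (17). ∎

### 4.2. Distance to the exact-Jacobian closed loop

Let $(\tilde x,\tilde u)$ be the closed loop of the exact-Jacobian RTI, $\tilde z^{k+1}=T(\tilde z^k,\tilde x(t_k))$, with the same $x(0)$, $z^0$ and $d$.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $\bar v=0$ and $e_0\le h$, and fix $t_f>0$. Let $m$ be the number of sampling instants in $[0,t_f]$ with a fallback. For all sufficiently small $h$,*

$$\max_{t\le t_f}\|x(t)-\tilde x(t)\|+\int_0^{t_f}\|u-\tilde u\|\,dt\le C\,h^2\sqrt{1+m}, \tag{21}$$

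*where $C$ may depend on $t_f$. In particular, the left-hand side is always $O(h^{3/2})$.*

*Proof.* The exact-Jacobian iteration satisfies (12) with $\Theta_k=0$, so Theorem 4.2 applies to both loops. Their tracking errors are $O(h)$. Both states therefore solve $\dot x=f(x,u^*(x))+d+O(h)$ and differ by $O(h)$. In particular, $\tilde z^k\in\mathcal B(x(t_k))$ for small $h$.

By (12), the path length of $z^k$ on $[0,t_f]$ is bounded. Hence (11) gives $\sum\Theta_k\le C\sqrt{1+m}$.

Put $D_k=\|x(t_k)-\tilde x(t_k)\|$ and $\zeta_k=\|z^k-\tilde z^k\|_{x(t_k)}$, so that $D_0=\zeta_0=0$. From (A3), (A4), (12) and (1),

$$\zeta_{k+1}\le\kappa_1\zeta_k+CD_k+Ch(\Theta_k+h),\qquad D_{k+1}\le(1+Ch)D_k+Ch\zeta_{k+1}.$$

The second bound also holds for the state difference between the two samples. Summing the first bound and then the second gives

$$\sum_{j\le k}\zeta_j\le C\sum_{j<k}D_j+Ch\sqrt{1+m},\qquad D_k\le Ch\sum_{j<k}D_j+Ch^2\sqrt{1+m}.$$

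The discrete Gronwall inequality bounds $D_k$ as claimed. The integral in (21) is at most $h\sum\zeta_{k+1}$, which obeys the same bound. ∎

Sampling alone generally moves the closed loop by order $h$ from the ideal one. The effect of dropping all Jacobian evaluations is thus asymptotically smaller than the effect of sampling. This is consistent with the coinciding trajectories reported in [9].

### 4.3. The full-step method without resets

**Corollary 4.4.** *Let Assumptions 3.1 and 4.1 hold for (2). Suppose that $H(w)\succ0$ and that the only inequalities are control bounds with nonempty interior. Let $\bar d=\bar v=0$ and $e_0\le h$. Then, for small $h$, the conclusions of Theorems 4.2 and 4.3 hold with full steps, no regularization and no resets.*

If no fallback occurs, which is the situation of hypothesis (AS3) in [9], this is the original block-TR1 iteration. It is then exponentially stabilizing, and (21) is $O(h^2)$.

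*Proof.* We choose $R$ and $\Lambda$ so that the two safeguards never act.

*Step 1: choice of $\Lambda$ for given $R$.* For every $A$, the QP is feasible and strictly convex. Its active constraints are linearly independent, because the equality Jacobian with respect to the states is block triangular with diagonal blocks $-I$.

The primal-dual solution is therefore a continuous, piecewise affine function of the gradient and the equality right-hand side. Its slopes come from the inverses of finitely many KKT matrices, and are uniformly bounded over the relevant compact set of $(H,A)$.

The point $z^*(\hat x^k)$ solves the QP after an $O(e_k)$ change of these data. Hence $\|\Delta\|\le C(R)\,r_k$, with $C(R)$ independent of $\Lambda$. For $\Lambda\ge C(R)$, no step is shortened.

*Step 2: a path length bound independent of $R$ and $\Lambda$.* By (17), $e_k\le Ch\,\mathrm e^{-\alpha t_k/2}$. Thus $\sum e_k\le C$ and $\sum e_k^2\le Ch$. By (11) and (12), $\sum\Theta_k^2\le C$. Consequently

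$$\sum_k(\Theta_k+e_k)e_k\le C\sqrt h.$$

For small $h$, (16) gives $V(x(t))\le3\bar V\mathrm e^{-\alpha t/2}$. Since $\|f(x,u^*(x))\|\le2L^2V(x)$, (19) yields

$$\sum\nu_k\le12L^2\bar V/\alpha+Ch.$$

Summing (15) now gives $(1-\kappa_1)\sum e_k\le12L^4\bar V/\alpha+C\sqrt h$. By (12), $\|z^{k+1}-z^k\|\le2e_k+C(\Theta_k+e_k)e_k$. For small $h$, the total path length is therefore at most

$$S_*=1+\frac{24L^4\bar V}{\alpha(1-\kappa_1)}.$$

*Step 3: choice of $R$.* Take $R=3C_\Phi L+C_1S_*$, then $\Lambda$ as in Step 1, and then $h$ small. By (9) and (10), every updated block satisfies

$$\|A_i^{k+1}\|_F\le C_\Phi L+\Phi(Z_i^0)+C_1S_*\le R,$$

so no reset occurs. ∎

### 4.4. Quasi-Newton Hessian updates

The contraction hypothesis (A4) can be removed by updating the Hessians too. We replace (A3) and (A4) by strong regularity of the NLP alone:

- **(A3′)** If $z,z'\in\mathcal B(x)$, and $\xi\in\mathcal F(z,x)+\mathcal N(z)$ and $\xi'\in\mathcal F(z',x)+\mathcal N(z')$ have norm at most $\delta$, then $\|z-z'\|\le L\|\xi-\xi'\|$.

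Enlarge $L$ to bound the symmetric initial blocks $H_i^0$. Let it also bound $\mathcal F'=\partial\mathcal F/\partial z$ and its Lipschitz constant near the solution set.

Put $\mathcal L_i=l_i+\lambda_i^\top F_i$ and $\mathcal L_N=l_N$. The secant error of a Hessian block is

$$\rho=\nabla_w\mathcal L_i(w_i^{k+1},\lambda_i^k)-\nabla_w\mathcal L_i(w_i^k,\lambda_i^k)-H_i^ks.$$

If $\rho\neq0$, add the SR1 correction $\rho\rho^\top/\rho^\top s$ when $|\rho^\top s|\ge c_1\|\rho\|\|s\|$. Otherwise fall back on Powell's symmetric Broyden correction

$$\frac{\rho s^\top+s\rho^\top}{\|s\|^2}-\frac{\rho^\top s}{\|s\|^4}ss^\top.$$

Resets are as before.

The QP may now be non-convex, so the step rule changes. With $M=M(H^k,A^k)$, its KKT points are the zeros of

$$\Psi(\Delta)=z^k+\Delta-\Pi\big(z^k+\Delta-\mathcal F(z^k,\hat x^k)-M\Delta\big).$$

We take either of the following steps, where $\|\Delta\|,\|\Delta'\|\le\Lambda r_k$:

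1. a zero $\Delta$ of $\Psi$;
2. $(\Delta-\Delta')/2$, where $\Delta\ne\Delta'$ and $\|\Psi(\Delta)-\Psi(\Delta')\|\le\|\Delta-\Delta'\|/\Lambda$.

Without inequalities, one can take the Newton step, a shortened Newton step, or a null vector of $M$. With inequalities, we make no claim about the cost of finding the step.

**Theorem 4.5.** *Under (A1), (A2) and (A3′), such a step always exists, and Theorem 3.5 holds. With Assumption 4.1, Theorems 4.2 and 4.3 hold as well. In (21), the comparison is then with fully converged NMPC, $\tilde u^k=u^*(\tilde x(t_k))$.*

*Proof.* For $r_k=0$, take $\Delta=0$. Let $r_k>0$, and suppose that no step of the second kind exists. Then $\Psi$ is injective on the ball of radius $\Lambda r_k$, and maps its boundary to points farther than $r_k$ from $\Psi(0)$. By invariance of domain, the image contains the closed ball of radius $r_k=\|\Psi(0)\|$ around $\Psi(0)$. Hence $\Psi$ has a zero.

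Include the Hessian residuals $\|\rho\|/\|s\|$ in $\Theta_k$. Here $\rho=\tilde Zs$, where $\tilde Z$ is the symmetric error of $H_i^k$ relative to the mean Hessian along the step. The SR1 update acts on $\tilde Z$ as in Lemma 3.2(a) with $\sigma=s$. For unit $s$, the fallback maps $\tilde Z$ to $(I-ss^\top)\tilde Z(I-ss^\top)$, and Lemma 3.2(b) applies on each side. Thus Lemma 3.3 remains valid.

It remains to prove (12), for small $e=e_k$, with $T(z,x):=z^*(x)$. The proofs of the three theorems then apply with $\kappa=0$ and Euclidean norms. The first bound in (12) holds by construction.

As in Lemma 3.4, every vector $y$ parallel to the step satisfies $\|(\mathcal F'(z^k)-M)y\|\le C(\Theta_k+e)\|y\|$. For $\Delta$ in the ball, put

$$\zeta=z^k+\Delta-\Psi(\Delta),\qquad \xi=\Psi(\Delta)+\mathcal F(\zeta)-\mathcal F(z^k)-M\Delta.$$

By the definition of $\Pi$, $\xi\in\mathcal F(\zeta)+\mathcal N(\zeta)$. Both $\zeta-z^*$ and $\xi$ are $O(e)$, so (A3′) applies.

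For a step of the first kind, $\zeta=z^{k+1}$, and

$$\|z^{k+1}-z^*\|\le L\|\xi\|\le C(\Theta_k+e)e.$$

For a step of the second kind, put $y=\Delta-\Delta'$. Then

$$\Big(1-\frac1\Lambda\Big)\|y\|\le\|\zeta-\zeta'\|\le L\|\xi-\xi'\|\le\Big(\frac{L(1+L)}\Lambda+C(\Theta_k+e)\Big)\|y\|.$$

Since $\Lambda\ge4L^2$, this implies $1\le4C(\Theta_k+e)$. Together with $\|z^{k+1}-z^*\|\le(1+\Lambda L)e$, it gives (12). ∎

## 5. Analytical Case Studies

### 5.1. The fast-sampling limit of the TR1 update

One might expect faster sampling to make the matrices accurate, so that contraction theory would apply after all. Along prescribed smooth paths, their error converges instead to the solution of a Riccati equation.

**Proposition 5.1.** *Consider one block and smooth curves $w(t),\lambda(t)$ on $[0,t_f]$. Let $J(t)=F'(w(t))$, and assume that $\chi=\dot\lambda^\top\dot J\dot w$ never vanishes. Suppose that*

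$$\dot Z=\dot J-\frac{(\dot J\dot w+Z\ddot w)(\dot\lambda^\top\dot J+\ddot\lambda^\top Z)}{\chi},\qquad Z(0)=0, \tag{22}$$

*has a solution on $[0,t_f]$. Apply the forward TR1 update to $w(t_k),\lambda(t_k)$, starting from $A^0=J(0)$. For sufficiently small $c_1$ and all small $h$, every update passes (5), and*

$$J(t_k)-A^k=Z(t_k)+O(h).$$

*The limit $Z$ vanishes identically only if $\dot J$ has rank one throughout.*

*Proof.* With derivatives evaluated at $t_k$, put

$$U_k=\dot J\dot w+Z^k\ddot w,\qquad W_k=\dot J^\top\dot\lambda+Z^{k\top}\ddot\lambda,\qquad \phi_k=Z^{k\top}\sigma^{k-1}/h^2.$$

In the first update, $\rho$ and $\tau$ are $O(h^2)$, while $\tau^\top s=h^3\chi+O(h^4)$ and $\sigma^\top\rho=h^3\chi/2+O(h^4)$. Hence $Z^1=O(h)$ and $\phi_1=O(1)$.

Let $k\ge1$, and suppose that $Z^k$ and $\phi_k$ obey fixed bounds. The forward secant condition gives $Z^ks^{k-1}=\frac12h^2\dot J\dot w+O(h^3)$. It follows that

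$$Z^k\dot w=O(h),\qquad Z^{k\top}\dot\lambda=O(h),\qquad \phi_k^\top\dot w=\chi/2+O(h).$$

Taylor expansion now yields

$$\rho=h^2U_k+O(h^3),\qquad \tau=h^2(\phi_k+W_k)+O(h^3),$$
$$\sigma^\top\rho=h^3\chi+O(h^4),\qquad \tau^\top s=\tfrac32h^3\chi+O(h^4).$$

Thus (5) holds for small $c_1$, and

$$Z^{k+1}=Z^k+h\dot J-\frac{2h}{3\chi}U_k(\phi_k+W_k)^\top+O(h^2),\qquad \phi_{k+1}=\frac{\phi_k+W_k}3+O(h).$$

Since $W_{k+1}-W_k=O(h)$, we get $\phi_k=W_k/2+O(3^{-k}+h)$. The first recursion is therefore Euler's method for (22), with defects of total size $O(h)$. Gronwall's inequality gives the estimate. For small $h$, that estimate and the contraction in $\phi_k$ preserve the assumed bounds. Setting $Z=0$ in (22) proves the last assertion. ∎

### 5.2. Instability caused by skipping

Both remaining examples have state $x=(p,q)$, a scalar control and no inequalities. We take

$$N=1,\qquad F_0=x+f(x,u),\qquad l_0=0,\qquad l_1=\tfrac12\|x_1\|^2.$$

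We use the Gauss–Newton Hessian, full steps and no resets, as in [9]. After each step, the multiplier $(\lambda_p,\lambda_q)$ of the dynamics equals the predicted terminal state.

First let

$$f=\big(-p/2,\ (4-3p)u\big).$$

The ideal closed loop is $\dot x=(-p/2,-q)$. Since $\lambda_q^*=0$, the Gauss–Newton Hessian is exact at every solution. Assumptions 3.1 and 4.1 hold with $V=\|x\|$ and $\bar V=6/5$.

Take $p(0)<1$ arbitrarily close to $1$, and $A^0=F_0'(1,0,0)$. Let the initial guess have $x_0=x(0)$, $\lambda_q=0$ and control $u^{-1}$.

**Proposition 5.2.** *Suppose that rejected TR1 updates are skipped. For every $h>0$, every $c_1$, and almost every $(q(0),u^{-1})$, the nominal closed-loop state is unbounded.*

*Proof.* While $A^k=A^0$, stationarity in $u$ gives $\lambda_q^{k+1}=-3(1-p)\lambda_q^k=0$. The first row of $A^0$ is exact, so $\tau=0$ and no TR1 update changes the matrix. By induction, $A^k=A^0$ for all $k$.

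Put $p_k=p(t_k)$ and $p_{-1}=p(0)$. The closed loop satisfies

$$u^k=-3(1-p_{k-1})u^{k-1}-q(t_k),\qquad q(t_{k+1})=q(t_k)+I_ku^k,$$

where $I_k=\int_{t_k}^{t_{k+1}}(4-3p)\,dt\ge h$.

This linear map of $(q,u)$ has determinant $-3(1-p_{k-1})$, which is nonzero and tends to $-3$. The products of these maps are therefore unbounded, and the bounded solutions form a proper subspace. Finally, boundedness of $q$ would imply boundedness of $u$, because $I_k\ge h$. ∎

On the trajectory $q=u=0$, all secant residuals vanish, so Algorithm 1 also keeps $A^0$. Its iteration matrix then has an eigenvalue tending to $-3$. Theorem 4.2 thus covers closed loops on which the contraction hypotheses of [17, 18] are false.

### 5.3. Drift and bursting under small noise

Even when every update is accepted, the original method can have no robustness margin. The mechanism resembles parameter drift in adaptive control [2, 15]. Let

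$$f=\big(-p/2+p^2+p^3q,\ -q/2+u+p^3\big).$$

The ideal closed loop has linearization $\operatorname{diag}(-1/2,-1)$, and the multipliers vanish at the origin. Both assumptions therefore hold on a small ball.

**Proposition 5.3.** *Use the forward update with $c_1\le1/3$, and let $x(0)=0$ and $d=0$. For every $h>0$ and all small $\varepsilon>0$, noise with $\bar v\le3\varepsilon$ can drive the state out of any prescribed bounded set. The run has $e_0=O(\varepsilon)$ and an exact initial Jacobian, and every update before the final step passes (5).*

*Proof.* Let $p_0,p_1,\dots$ repeat the values $\varepsilon,2\varepsilon,-\varepsilon,-2\varepsilon$, and set $p_{-1}=p_0$. Start from $z^*(p_0,0)$ with its exact Jacobian. Choose the noise so that $\hat x^k=(p_{k+1},0)$.

The control column of $A^k$ remains exact, so $\lambda_q^k=0$. The forward secant condition gives

$$A_{11}^k=\tfrac12+p_{k-1}+p_k,\qquad A_{21}^k=p_{k-1}^2+p_{k-1}p_k+p_k^2.$$

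Hence $\lambda_p^k=p_k/2+O(\varepsilon^2)$, so $\sigma_p\ne0$. Moreover,

$$u^k=-p_k^3-A_{21}^k(p_{k+1}-p_k)=O(\varepsilon^3).$$

The true state is therefore $O(\varepsilon^3)$, and the noise obeys the stated bound. The update vectors are

$$\rho=(p_{k+1}-p_k)(p_{k+1}-p_{k-1})\,\big(1,\ p_{k-1}+p_k+p_{k+1}\big),$$
$$\tau=\sigma_p\,\big(2p_{k+1}-p_k-p_{k-1},\ p_{k+1}^3-A_{12}^k,\ 0\big).$$

Put $\beta_k=(p_{k+1}-p_{k-1})/(2p_{k+1}-p_k-p_{k-1})$. It equals $1/2$ for $k=0$, $2/5$ for odd $k$, and $4/5$ for even $k\ge2$. Then

$$A_{12}^{k+1}=(1-\beta_k)A_{12}^k+\beta_kp_{k+1}^3,$$
$$A_{22}^{k+1}-A_{22}^k=p_k(A_{12}^{k+1}-A_{12}^k)\qquad(k\ge1).$$

In particular, $|A_{12}^k|\le8\varepsilon^3$. The two ratios tested in (5) are $\beta_k^{-1}+O(\varepsilon)$ and $\beta_k+O(\varepsilon)$, so both tests pass.

The sequence $A_{12}^k/\varepsilon^3$ converges to the cycle $(-43,81,43,-81)/14$. The increase of $A_{22}$ per cycle therefore tends to $48\varepsilon^4/7$, and $A_{22}^k\to\infty$.

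At a late instant, report $\hat x^k=(p_{k+1},\varepsilon)$ instead. Then $u^k=-\varepsilon A_{22}^k+O(\varepsilon^3)$, so $|q(t_{k+1})|$ is as large as we please. ∎

## 6. Conclusions and outlook

Block-TR1 real-time iterations can be unstable when updates are skipped, and arbitrarily sensitive to noise when they are accepted. With three safeguards, they inherit the stability of the exact-Jacobian scheme and reproduce its closed loop to higher order in the sampling time. Accurate matrices are not needed. Each poor step produces a large secant residual, and the accumulated residuals are controlled by the distance travelled.

The results concern a fixed discretization without shifting. The constants are conservative: $C_\Phi$, and with it the required reset threshold, grows exponentially with the block size. Sharper constants, bounds uniform in the horizon length, and shifted warm starts remain open.

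## References

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods*, Springer, 1990.

[2] B. D. O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, *Automatica* 21 (1985).

[3] C. G. Broyden, J. E. Dennis and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973).

[4] M. T. Chu, R. E. Funderlic and G. H. Golub, A rank-one reduction formula and its applications to matrix factorizations, *SIAM Rev.* 37 (1995).

[5] T. Cunis and I. Kolmanovsky, Input-to-state stability of Newton methods for generalized equations in nonlinear optimization, arXiv:2403.16165.

[6] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock and J. P. Schlöder, Nominal stability of real-time iteration scheme for nonlinear model predictive control, *IEE Proc. Control Theory Appl.* 152 (2005).

[7] M. Diehl, A. Walther, H. G. Bock and E. Kostina, An adjoint-based SQP algorithm with quasi-Newton Jacobian updates for inequality constrained optimization, *Optim. Methods Softw.* 25 (2010).

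[8] A. Griewank and A. Walther, On constrained optimization by adjoint based quasi-Newton methods, *Optim. Methods Softw.* 17 (2002).

[9] P. Hespanhol and R. Quirynen, Adjoint-based SQP method with block-wise quasi-Newton Jacobian updates for nonlinear optimal control, arXiv:1903.08720.

[10] H. F. Khalfan, R. H. Byrd and R. B. Schnabel, A theoretical and experimental study of the symmetric rank-one update, *SIAM J. Optim.* 3 (1993).

[11] D. Liao-McPherson, M. M. Nicotra and I. Kolmanovsky, Time-distributed optimization for real-time model predictive control: stability, robustness, and constraint satisfaction, *Automatica* 117 (2020).

[12] R. H. Middleton and G. C. Goodwin, Adaptive control of time-varying linear systems, *IEEE Trans. Automat. Control* 33 (1988).

[13] D. E. Miller and M. T. Shahab, Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability, *Math. Control Signals Systems* 30 (2018).

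[14] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980).

[15] C. E. Rohrs, L. Valavani, M. Athans and G. Stein, Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics, *IEEE Trans. Automat. Control* 30 (1985).

[16] S. Schlenkrich, A. Griewank and A. Walther, On the local convergence of adjoint Broyden methods, *Math. Program.* 121 (2010).

[17] Q. Tran-Dinh, C. Savorgnan and M. Diehl, Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization, *SIAM J. Optim.* 22 (2012); arXiv:1109.2800.

[18] A. Zanelli, Q. Tran-Dinh and M. Diehl, A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control, *Automatica* 134 (2021); arXiv:2004.08578.
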